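# Safe Convex Optimization When Only Constraint Values Are Trusted

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe primal-dual method of Usmanova and Levy moves through a chain of *safety sets*: balls whose feasibility follows from a measured constraint value and a Lipschitz bound. Such certificates remain valid when the problem is not convex or the gradient feedback is wrong. We determine, up to logarithmic factors, what safety of this kind costs in high dimension. For convex problems with $\nu$-Hölder gradients, the optimal sample complexity is $\varepsilon^{-2}+\varepsilon^{-8/(3(1+\nu))}$. Thus the guarantee is free when $\nu\ge 1/3$, and it has a polynomial price below that threshold. For smooth problems, the optimal number of safety sets is $\varepsilon^{-1/3}$, or $\mu^{-1/3}$ under $\mu$-strong convexity, in place of $\varepsilon^{-1}$ and $\mu^{-1}$. The upper bounds hold for any number of constraints. They rest on a reduction that finds an $\varepsilon$-solution of a smooth problem from measurements taken at margin of order $\sqrt\varepsilon$.

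## 1 Introduction

**Motivation.** In safe learning, one minimizes an unknown function under unknown constraints, and every query has to be feasible. A guarantee of this kind is only as credible as its assumptions. The operator of a physical system may trust a calibrated sensor and a conservative Lipschitz bound. Convexity and unbiased gradient estimates are harder to verify. It is therefore desirable that a failure of these last two assumptions should cost accuracy, but never safety.

**Existing work.** SafeOpt (Sui et al., 2015) expands a safe region using a Lipschitz constant and Gaussian process confidence bounds. Fiedler et al. (2024) base safety on the Lipschitz constant and a noise bound alone, and use the Gaussian process only to guide the search. They prove safety and evaluate performance empirically. We adopt their separation of the two roles.

Among stochastic first-order methods, log-barrier SGD (Usmanova et al., 2024) needs $\tilde O(\varepsilon^{-6})$ samples on smooth convex problems. Usmanova and Levy (2025) reduce this to $\tilde O(\varepsilon^{-4})$ for one constraint and $\tilde O(\varepsilon^{-5})$ for several. After an initial descent phase, their method repeatedly measures the constraint, forms a safety set, and minimizes a Lagrangian inside it. Hutchinson and Alizadeh (2025) obtain feasible iterates at the optimal online rate, using convexity and exact constraint feedback. If infeasible queries are allowed, $O(\varepsilon^{-2})$ samples suffice even without smoothness (Boob et al., 2023).

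The closest technical work concerns ball oracles. Carmon et al. (2020) show that unconstrained convex minimization needs $\tilde\Theta((R/r)^{2/3})$ balls of a fixed radius $r$, where $R$ is the distance to a solution. Asi et al. (2021) and Carmon et al. (2023) give stochastic implementations. The exponent $2/3$ in our bounds comes from this line of work.

**Research motivation.** The main loop of Usmanova and Levy needs neither convexity nor correct gradients to be safe, because it never leaves its safety sets. It pays for each set with a batch of constraint measurements. This suggests two questions. *How many safety sets does an optimizer need? And how many samples does any method need, if its safety may rest only on the information behind a safety set?*

**Challenge in using few safety sets.** The radius of a safety set is the margin at its center, so it is only of order $\varepsilon$ near a solution on the boundary. Larger sets are available in the interior, but tightening the constraints by $s$ changes the optimal value by order $s$. In addition, accelerated methods extrapolate, and the extrapolated points may be infeasible.

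**Our contribution.** Let the gradients be $\nu$-Hölder with $\nu\in[0,1]$, and let the objective be $\mu$-strongly convex with $\mu\ge0$. Define

$$
s_\varepsilon=\varepsilon^{1/(1+\nu)},\qquad D_\varepsilon=\min\{1,\sqrt{\varepsilon/\mu}\},\qquad K_\varepsilon=(D_\varepsilon/s_\varepsilon)^{2/3},
$$

where $D_\varepsilon=1$ if $\mu=0$. We answer both questions with matching bounds:

$$
\text{safety sets: }\ \tilde\Theta(K_\varepsilon),\qquad\qquad
\text{samples: }\ \tilde\Theta\!\left(\frac1{\varepsilon^2}+\frac{K_\varepsilon}{s_\varepsilon^2}\right).
$$

The sample lower bound covers all randomized algorithms with this safety guarantee, whether or not they use safety sets. The second term dominates exactly when $\nu<1/3$ in the convex case, and when $\nu<1/7$ for fixed $\mu>0$.

| Problem | Earlier sets | Earlier samples | **Optimal sets** | **Optimal samples** |
|---|---|---|---|---|
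| One smooth constraint, $\mu\ge\varepsilon$ | $\mu^{-1}$ | $\mu^{-2}\varepsilon^{-2}$ | $\mu^{-1/3}$ | $\varepsilon^{-2}$ |
| One smooth constraint, $\mu=0$ | $\varepsilon^{-1}$ | $\varepsilon^{-4}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-2}$ |
| Many smooth constraints, $\mu=0$ | $\varepsilon^{-2}$ | $\varepsilon^{-5}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-2}$ |
| Only their maximum observed, fixed $\mu>0$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-7/3}$ |
| Only their maximum observed, $\mu=0$ | $\varepsilon^{-2}$ | $\varepsilon^{-5}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-8/3}$ |

*Table 1: Rates up to logarithmic factors. The earlier bounds are those of Usmanova and Levy (2025), counting one safety set per outer iteration.*

Our method is safe on non-convex problems, but we prove convergence only on convex ones. The lower bounds use dimension polynomial in $1/\varepsilon$, and we do not optimize the dependence on the initial margin.

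## 2 Problem Formulation

We consider

$$
\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m.
$$

Write $g=\max_i g_i$ and $\mathcal X=\{g\le0\}$. Let $x^*$ be a solution and $f^*=f(x^*)$. We use $\mathbb B(c,r)$ for a closed Euclidean ball, $\mathbb B$ for the unit ball, and $\Pi$ for Euclidean projection. The starting point is the origin.

**Feedback.** A query $x$ returns readings $F,\nabla F,G_i,\nabla G_i$ of $f,\nabla f,g_i,\nabla g_i$ at $x$. A reading is *reliable* if, conditionally on the past, its error $\xi$ satisfies $\mathbb E\xi=0$ and $\mathbb E e^{\|\xi\|^2/4}\le2$. Standard Gaussian noise on a value is an example.

**Assumptions.** Only the first assumption may be used for safety.

**Assumption 1.** Each $g_i$ is $1$-Lipschitz, $g(0)\le-\alpha$ for a known $\alpha\in(0,1]$, and the readings $G_i$ are reliable.

**Assumption 2.** All readings are reliable, and $\mathcal X\subseteq\mathbb B$. Each $h\in\{f,g_1,\dots,g_m\}$ is convex, satisfies $|h|\le1$ and $\|\nabla h\|\le1$ on $\mathbb B$, and obeys

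$$
\|\nabla h(x)-\nabla h(y)\|\le2\|x-y\|^\nu\qquad\text{for all }x\ne y\in\mathbb R^d. \tag{1}
$$

The objective is $\mu$-strongly convex on $\mathbb B$. The numbers $\nu,\mu\in[0,1]$ are known.

The case $\nu=1$ is the smooth one. For $\nu=0$, $\nabla h$ denotes a fixed selection of subgradients.

**Optimality criteria and sample complexity.** Fix $\varepsilon,\delta\in(0,1/2)$. An $\varepsilon$-solution is a point $x\in\mathcal X$ with $f(x)-f^*\le\varepsilon$.

**Definition 3.** An algorithm is *value-safe* if, on every instance satisfying Assumption 1, its queries and output are all feasible with probability at least $1-\delta$. It has *sample complexity* $\mathcal N$ if, on every instance satisfying both assumptions, it outputs an $\varepsilon$-solution within $\mathcal N$ queries with probability at least $1-\delta$.

We put $\iota=C\ln\frac{2m}{\alpha\varepsilon\delta}$ for a sufficiently large absolute constant $C$. The notation $\tilde O$ hides polynomial factors in $\iota$ and $1/\alpha$. It hides no dependence on $d$ or $\mu$.

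## 3 Preliminaries

**Safety set.** For $c\in\mathcal X$, let $\mathcal S(c)=\mathbb B(c,-g(c))$. Assumption 1 gives $\mathcal S(c)\subseteq\mathcal X$. The following routine tries to reach a target through a chain of these sets.

> **Algorithm 1: Certify$(y,r)$**, for $y\in\mathbb B$ and $0<r\le\alpha/4$.
>
> Set $c=0$. Repeat at most $W=2+\lceil\frac2\alpha\ln\frac1r\rceil$ times:
>
> 1. Query $c$ a total of $\lceil\iota/r^2\rceil$ times. Let $U$ be $r/2$ plus the largest of the $m$ sample means of the $G_i$.
> 2. If $U>-2r$, return FAIL. Otherwise, if $c=y$, return PASS.
> 3. Move $c$ toward $y$ by the distance $\min\{-U-r,\|y-c\|\}$.
>
> If the loop ends, return FAIL.

**Lemma 4.** *Let Assumption 1 hold, and suppose every estimate satisfies $g(c)\le U\le g(c)+r$. Then all queries of Certify satisfy $g\le-r$, and PASS implies $g(y)\le-2r$. If $g$ is convex and $g(y)\le-4r$, the routine returns PASS.*

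The proof is in Appendix A.

**Tightening the constraints.** Let $\theta=1-s$ and $h^\theta(x)=\theta h(x/\theta)$. The functions $f^\theta,g_i^\theta$ define an exact copy of the problem on the smaller set $\theta\mathcal X$. Evaluating them, however, requires queries near the true boundary. The next lemma compares $h^\theta$ with a constant shift of $h$, which can be measured in the interior. The two functions can differ by order $s$, but at midpoints they bound each other much more accurately.

**Lemma 5.** *Let $h$ be convex and satisfy (1). Let $0<s\le1/4$ and $\bar x,x\in\theta\mathbb B$. Put*

$$
b=\langle\nabla h(\bar x),\bar x\rangle-h(\bar x),\qquad \tilde h=h+sb.
$$

*Then*

$$
\begin{aligned}
&\text{(a)}\quad \tilde h(\bar x)\le h^\theta(\bar x),\\
&\text{(b)}\quad \tilde h\big(\tfrac{\bar x+x}2\big)\le\tfrac12\big(h^\theta(\bar x)+h^\theta(x)\big)+18s^{1+\nu},\\
&\text{(c)}\quad h^\theta\big(\tfrac{\bar x+x}2\big)\le\tfrac12\big(\tilde h(\bar x)+\tilde h(x)\big)+10s^{1+\nu}.
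\end{aligned}
$$

The proof is in Appendix A. For $h=g_i$, convexity gives $b\ge-g_i(0)\ge\alpha$. The shift therefore creates a margin of order $s$ at an error of order $s^{1+\nu}$.

## 4 Convex and Strongly-Convex Problems

The method maintains a point $w$ and a bound $\Delta$ on its suboptimality. Each stage retreats from $w$ to $\theta w$, makes progress on a tightened problem, and maps a midpoint back. To *abort* means to stop and output the origin.

> **Algorithm 2: Value-Safe Primal-Dual Method.**
>
> Set $w=0$, $\Delta=1$, $\Lambda=32000/\alpha^2$. While $\Delta>\varepsilon/2$:
>
> 1. Set $\gamma=\alpha\Delta/1000$, $s=\gamma^{1/(1+\nu)}$, $\theta=1-s$, $r=\alpha s/24$, $D=D_\Delta$, $\bar x=\theta w$, and $Z=\theta\mathbb B\cap\mathbb B(\bar x,D)$.
> 2. If Certify$(\bar x,r)$ fails, abort.
> 3. Average $\langle\nabla G_i,\bar x\rangle-G_i$ over $\lceil\iota/\gamma^2\rceil$ queries at $\bar x$. Subtract $\gamma/2$ and clip to $[0,2]$ to obtain $\hat b_i$.
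> 4. Let $h_0=f$ and $h_i=f+\Lambda(g_i+s\hat b_i)$. Run Algorithm 3 on $H=\max_{0\le i\le m}h_i$ to obtain $x^+$.
> 5. Set $w\leftarrow(1-15\gamma/\alpha)\,\dfrac{\bar x+x^+}{2\theta}$ and $\Delta\leftarrow0.96\Delta$.
>
> Finally, set $\hat x=(1-\varepsilon/2)w$. Output $\hat x$ if Certify$(\hat x,\alpha\varepsilon/8)$ passes, and abort otherwise.

**Internal algorithm.** We reduce $H$ by stochastic descent-ascent, with exponential weights $p_t$ on the functions $h_i$. Thus $\sum_i p_{t,i}h_i$ is a Lagrangian of the tightened problem. Queries are taken at averaged points, as in anytime online-to-batch conversion (Cutkosky, 2019). We freeze the running average during a block of steps, so that all queries of the block fit in one safety set. The treatment of unfinished blocks is related to the momentum damping of Carmon et al. (2022).

The parameters are

$$
T=\Big\lceil\frac{\Lambda^2\iota^2}{\gamma^2}\Big\rceil,\quad
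N=\big\lceil(D/r)^{2/3}\big\rceil,\quad
n=\Big\lfloor\frac TN\Big\rfloor,\quad
\eta=\frac{D^2}{\gamma T},\quad
\beta=\frac{\ln(m+1)}{\gamma T}.
$$

Since $r\ge\alpha\gamma/24$, we have $N\le2/r\le T$. For a query $q_t$, let

$$
\varphi_{t,i}(z)=h_i(q_t)+\langle\nabla h_i(q_t),z-q_t\rangle,
$$

and let $\hat\varphi_{t,i}$ be the same affine function formed from the readings.

> **Algorithm 3: Internal method.**
>
> Set $A=T$, $x=z=\bar x$, $Q=0\in\mathbb R^{m+1}$, $t=0$. While $t<T$, run one *block*:
>
> 1. Write $y_j=(Ax+jz)/(A+j)$. If Certify$(y_1,r)$ fails, abort. Otherwise use bisection with Certify$(\cdot,r)$ to find $j\in\{1,\dots,n\}$ such that $y_j$ passed, and either $j=n$ or $y_{j+1}$ failed.
> 2. Set $(Q',z')=(Q,z)$. Repeat the following *step* until the block has made $j$ steps, or $\|z'-z\|>Nr$, or $t=T$:
>    - Increase $t$ by one. Set $z_t=z'$ and $p_{t,i}=e^{\beta Q'_i}/\sum_k e^{\beta Q'_k}$.
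>    - Query $q_t=(Ax+jz_t)/(A+j)$.
>    - Set $Q'_i\leftarrow Q'_i+\hat\varphi_{t,i}(z_t)$ for all $i$, and $z'\leftarrow\Pi_Z\big(z_t-\eta\sum_i p_{t,i}\nabla\hat\varphi_{t,i}\big)$.
> 3. Let $I$ be the set of steps in this block. Update
> $$x\leftarrow\frac{Ax+\frac12\sum_{k\in I}z_k}{A+|I|/2},\qquad A\leftarrow A+\frac{|I|}2,\qquad (Q,z)\leftarrow\frac{(Q,z)+(Q',z')}2.$$
>
> Return $x^+=x$.

The last update keeps only half of each block's movement. This contributes a negative term to the potential, which limits the number of blocks that end early.

### 4.1 Safety

**Theorem 6.** *Algorithm 2 is value-safe. Moreover, under Assumption 1 and with probability at least $1-\delta$, every query before the final call to Certify satisfies $g\le-\alpha^2s_\varepsilon/48000$.*

**Proof.** With probability at least $1-\delta$, all estimates in Certify satisfy the condition of Lemma 4. This uses only Assumption 1 (Appendix B.1). Every $z_t$ in a block satisfies $\|z_t-z\|\le Nr$, so

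$$
\|q_t-y_j\|\le\frac nT\,Nr\le r. \tag{2}
$$

Hence each query made outside Certify lies within distance $r$ of a point that passed. By Lemma 4, all queries of a stage satisfy $g\le-r$. Since $\Delta>\varepsilon/2$, we have $r\ge\alpha^2s_\varepsilon/48000$. Lemma 4 also covers the final call, and the output is either the origin or a point that passed. ∎

### 4.2 Sample complexity

The next two lemmas hold under both assumptions, on an event $\mathcal E$ of probability at least $1-\delta$ defined in Appendix B.1.

**Lemma 7.** *In a given stage, let $H^*=\min_ZH$ and $\Gamma=H(\bar x)-H^*$. Suppose that*

$$
x\in Z,\quad H(x)\le H(\bar x)+6\gamma\quad\Longrightarrow\quad g(x)\le-6r. \tag{3}
$$

*Then Algorithm 3 does not abort, runs at most $(27+8\Gamma/\gamma)N$ blocks, and returns $x^+\in Z$ with $H(x^+)-H^*\le\frac23\Gamma+2\gamma$.*

**Lemma 8.** *Suppose a stage starts with $w\in\mathcal X$ and $f(w)-f^*\le\Delta$. Then (3) holds, $\Gamma\le3\Delta$, and the stage does not abort. The new point $w$ is feasible and has suboptimality at most $0.96\Delta$.*

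The proofs are in Appendices B.2 and B.3.

**Theorem 9.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-solution using $\tilde O(K_\varepsilon)$ safety sets and $\tilde O(\varepsilon^{-2}+K_\varepsilon s_\varepsilon^{-2})$ samples.*

**Proof.** The origin is feasible and has suboptimality at most $1$. By Lemma 8, after $O(\ln(1/\varepsilon))$ stages, $w$ is an $(\varepsilon/2)$-solution. Then $\hat x$ is an $\varepsilon$-solution with $g(\hat x)\le-\alpha\varepsilon/2$. The final call therefore passes, at a cost of $\tilde O(1)$ sets and $\tilde O(\varepsilon^{-2})$ samples.

In each stage, $\Gamma/\gamma\le3000/\alpha$. Also $N=\tilde O(K_\Delta)=\tilde O(K_\varepsilon)$, because $K_\Delta$ is nonincreasing in $\Delta$. So there are $\tilde O(K_\varepsilon)$ blocks. Each makes $O(\ln T)$ calls to Certify, and each call uses $\tilde O(1)$ sets and $\tilde O(s_\varepsilon^{-2})$ samples. The other queries of the stage number $T+\lceil\iota/\gamma^2\rceil=\tilde O(\varepsilon^{-2})$, and they lie in the safety sets of points that passed. ∎

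## 5 Lower Bounds

In this section $m=1$, $\alpha\le2^{-7}$, $\mu\le1/4$, $\delta\le1/8$, and $\varepsilon\le2^{-7}$. The constant $c_0>0$ is absolute, and the dimension is a sufficiently large polynomial in $1/\varepsilon$.

To count safety sets, we make all work inside them free. A *$K$-set method* adaptively chooses at most $K$ centers in $\mathcal X$. After choosing $c$, it learns $f$, $g$ and their gradients exactly on all of $\mathcal S(c)$. It then outputs a point. It may be randomized, and its sets need not overlap.

**Theorem 10.** *If a $K$-set method finds an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2, then $K\ge c_0K_\varepsilon-1$.*

**Theorem 11.** *Every value-safe algorithm has sample complexity at least $c_0(\varepsilon^{-2}+K_\varepsilon s_\varepsilon^{-2})$. This holds even if accuracy is required only on instances whose gradient readings are exact.*

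The proofs are in Appendix C. The hard constraint hides order $K_\varepsilon$ coordinates, as in the constructions of Nemirovski (1994) and Carmon et al. (2020). Here they can be discovered only one at a time, and only at margin $O(s_\varepsilon)$.

To discover the next coordinate, an algorithm must move along the previous one near the boundary. For each coordinate there is a Lipschitz alternative that makes this move infeasible. The alternative changes the values by $O(s_\varepsilon)$ and is invisible until that coordinate has been found. Each discovery therefore needs its own $\Omega(s_\varepsilon^{-2})$ measurements.

## 6 Extension to Multiple Safety Constraints

Usmanova and Levy handle several constraints by taking their maximum and smoothing it. Theorem 9 handles them directly, with polylogarithmic dependence on $m$. For value-safe methods, the information lost in taking the maximum has a polynomial price.

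**Corollary 12.** *Let $\alpha$ be fixed and let $\alpha,\delta,\varepsilon$ be as in Section 5. Consider smooth convex problems with $m\ge\varepsilon^{-2/3}+1$ constraints. The optimal value-safe sample complexity is:*

- *$\tilde\Theta(\varepsilon^{-2})$ if the oracle reports every constraint;*
- *$\tilde\Theta(\varepsilon^{-8/3})$ if it reports only $g=\max_i g_i$ and a subgradient of $g$.*

*For fixed $\mu\in(0,1/4]$, the second rate becomes $\tilde\Theta(\varepsilon^{-7/3})$. The optimal number of safety sets is $\tilde\Theta(K_\varepsilon)$, evaluated at $\nu=1$ for the first oracle and at $\nu=0$ for the second.*

The proof is in Appendix C.4.

## Appendix A. Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 4

Initially $g(0)\le-\alpha\le-r$. A move of length at most $-U-r$ ends at a point where $g\le g(c)-U-r\le-r$. If the routine passes, then $g(y)\le U\le-2r$.

Now suppose $g$ is convex and $g(y)\le-4r$. At a point $c=ty$ with $t\in[0,1]$,

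$$
-g(c)\ge(1-t)\alpha+4rt\ge\max\{4r,\ \alpha\|y-c\|\}.
$$

Thus $U\le-3r$, so Step 2 does not fail, and

$$
-U-r\ge-g(c)/2\ge\max\{2r,\ \alpha\|y-c\|/2\}.
$$

After $W-2$ moves, the remaining distance is at most $e^{-\alpha(W-2)/2}\le r$. One more move reaches $y$, and the next iteration passes. ∎

### A.2 Proof of Lemma 5

Convexity gives $h^\theta(\bar x)\ge\theta h(\bar x)+s\langle\nabla h(\bar x),\bar x\rangle=\tilde h(\bar x)$, which is (a).

Let $v=(\bar x+x)/2$. Adding an affine function to $h$ preserves (1) and adds one and the same affine function to $\tilde h$ and $h^\theta$. For (b) and (c), we may therefore subtract the tangent at $v$ and assume

$$
h\ge0,\qquad h(v)=0,\qquad\nabla h(v)=0.
$$

By convexity and (1), for all $y,y'$,

$$
h(y')\le h(y)+\langle\nabla h(y),y'-y\rangle+2\|y'-y\|^{1+\nu}. \tag{4}
$$

Put $a=h(\bar x)$ and $\sigma=\|\nabla h(\bar x)\|$. Apply (4) to a step of length $\rho$ from $\bar x$ against the gradient. Since $h\ge0$,

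$$
a-\rho\sigma\ge-2\rho^{1+\nu}\qquad\text{for all }\rho>0.
$$

Also $-\sigma-a\le b\le\sigma$.

For (b), we have $\tilde h(v)=sb\le s\sigma$, while (a) gives $h^\theta(\bar x)\ge\theta a-s\sigma$. Hence

$$
\tfrac12\big(h^\theta(\bar x)+h^\theta(x)\big)-\tilde h(v)\ge\tfrac14(a-6s\sigma)\ge-\tfrac12(6s)^{1+\nu}\ge-18s^{1+\nu}.
$$

For (c), the bound $\|v/\theta-v\|\le s$ and (4) give $h^\theta(v)\le2s^{1+\nu}$. On the other hand,

$$
\tfrac12\big(\tilde h(\bar x)+\tilde h(x)\big)\ge\tfrac a2+sb\ge\tfrac14(a-4s\sigma)\ge-8s^{1+\nu}.\qquad∎
$$

## Appendix B. Convergence

### B.1 The good event

In each stage, let $b_i$ be the number $b$ of Lemma 5 for $h=g_i$. Under both assumptions, $b_i\in[\alpha,2]$. Fix a minimizer $u$ of $H$ on $Z$; it is determined before Algorithm 3 starts. Define

$$
S_{t,i}=\sum_{k\le t}(\varphi_{k,i}-\hat\varphi_{k,i})(z_k),\qquad
S_t=\sum_{k\le t}\sum_i p_{k,i}(\hat\varphi_{k,i}-\varphi_{k,i})(u).
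$$

Let $\mathcal E$ be the event that the following hold throughout the run:

- (E1) Every estimate in Certify satisfies $g(c)\le U\le g(c)+r$.
- (E2) $b_i-\gamma\le\hat b_i\le b_i$.
- (E3) $|\hat\varphi_{t,i}(z_t)|$ and $\|\nabla\hat\varphi_{t,i}\|$ are at most $\Lambda\sqrt\iota$.
- (E4) $|S_{t,i}|$ and $|S_t|$ are at most $\gamma T$.

We use the Azuma inequality: a sum of $k$ conditionally centered, conditionally $\sigma$-sub-Gaussian variables exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2k\sigma^2)}$.

It applies to (E1) and (E2) with $\sigma=O(1)$. It applies to (E4) with $\sigma=O(\Lambda)$, because $q_t,z_t,p_t,u$ are fixed before the reading and all points lie in $\mathbb B$. The noiseless quantities in (E3) are $O(\Lambda)$, so (E3) follows from the tail bound for a reliable reading.

Each individual inequality thus fails with probability $e^{-\Omega(\iota)}$. Every block makes at least one step, so on any instance the number of inequalities is bounded by a fixed polynomial in $m,\iota,1/\alpha,1/\varepsilon$. For large $C$, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta$. The bound for (E1) uses only Assumption 1.

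### B.2 Proof of Lemma 7

*The potential.* Define

$$
\Psi(Q,z)=\frac1\beta\ln\sum_i e^{\beta Q_i}+\frac{\|z-u\|^2}{2\eta}.
$$

Then $\Psi(Q,z)\ge\max_iQ_i$, and initially $\Psi\le\frac32\gamma T$.

By Hoeffding's lemma, adding a vector $a$ to $Q'$ increases the first term by at most $\langle p_t,a\rangle+\frac\beta2\|a\|_\infty^2$. Together with nonexpansiveness of $\Pi_Z$ and (E3), this shows that step $t$ increases $\Psi(Q',z')$ by at most

$$
\sum_i p_{t,i}\hat\varphi_{t,i}(u)+\frac{\beta+\eta}2\Lambda^2\iota\ \le\ H^*+(S_t-S_{t-1})+\gamma. \tag{5}
$$

Here we used $\varphi_{t,i}(u)\le h_i(u)\le H^*$ and the choice of $T$.

The averaging at the end of a block yields a potential of at most

$$
\tfrac12\Psi(Q,z)+\tfrac12\Psi(Q',z')-\frac{\|z'-z\|^2}{8\eta}.
$$

Let $\Sigma$ be the sum of $\|z'-z\|^2$ over the finished blocks. By induction, between blocks and after $t$ steps, we have $A=T+t/2$ and

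$$
\Psi(Q,z)+\frac\Sigma{8\eta}\le\frac32\gamma T+\frac t2(H^*+\gamma)+\frac12S_t. \tag{6}
$$

*The averaged point.* For a step $k$ of the current block, $\varphi_{k,i}$ is affine, lies below $h_i$, and agrees with it at $q_k$. Therefore

$$
(A+j)h_i(q_k)\le Ah_i(x)+j\varphi_{k,i}(z_k). \tag{7}
$$

The updated values $A_{\rm new},x_{\rm new}$ satisfy

$$
A_{\rm new}x_{\rm new}=\Big(1-\frac{|I|}{2j}\Big)Ax+\frac{A+j}{2j}\sum_{k\in I}q_k.
$$

The coefficients are nonnegative and sum to $A_{\rm new}$. Convexity and (7) give

$$
A_{\rm new}h_i(x_{\rm new})\le Ah_i(x)+\tfrac12\sum_{k\in I}\varphi_{k,i}(z_k).
$$

Hence, between blocks,

$$
Ah_i(x)\le Th_i(\bar x)+Q_i+\tfrac12S_{t,i}. \tag{8}
$$

Combining (6), (8) and (E4),

$$
A\big(H(x)-H^*\big)+\frac\Sigma{8\eta}\le T(\Gamma+3\gamma). \tag{9}
$$

*No abort occurs.* By (9) and $A\ge T$, we have $H(x)\le H(\bar x)+3\gamma$. Then (3) gives $g(x)\le-6r$. With $y_0=x$, consecutive points $y_j$ are at distance at most $2/T\le r$. So $g(y_1)\le-5r$, and $y_1$ passes by Lemma 4.

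The algorithm therefore reaches $t=T$, where $A=3T/2$. Now (9) gives the stated bound on $H(x^+)$.

*A block that makes all its $j$ steps has $j=n$.* Suppose such a block starts after $t$ steps, and let $\bar q\in Z$ be the mean of its queries. Averaging (7) and using (8),

$$
(A+j)h_i(\bar q)\le Th_i(\bar x)+Q'_i+S_{t+j,i}-\tfrac12S_{t,i}.
$$

By (5) and (6),

$$
Q'_i\le\tfrac32\gamma T+\big(\tfrac t2+j\big)(H^*+\gamma)+S_{t+j}-\tfrac12S_t.
$$

Thus $(A+j)(H(\bar q)-H^*)\le T(\Gamma+6\gamma)$, and (3) gives $g(\bar q)\le-6r$. By (2), $\|y_{j+1}-\bar q\|\le2r$, so $g(y_{j+1})\le-4r$. The point $y_{j+1}$ cannot have failed, which forces $j=n$.

*Counting blocks.* Every block except possibly the last either makes $n$ steps or ends with $\|z'-z\|>Nr$. There are at most $T/n\le2N$ blocks of the first kind. By (9) and $N^3\ge D^2/r^2$, the number of the second kind is at most

$$
\frac{8\eta T(\Gamma+3\gamma)}{N^2r^2}=\frac{8(\Gamma/\gamma+3)D^2}{N^2r^2}\le8(\Gamma/\gamma+3)N.\qquad∎
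$$

### B.3 Proof of Lemma 8

We have $s^{1+\nu}=\gamma\le s<1/4$. Since $g(\bar x)\le\theta g(w)+sg(0)\le-\alpha s$, the point $\bar x$ passes.

Let $\tilde f,\tilde g_i$ be the shifts of Lemma 5 at $\bar x$, and put $\bar g=\max_i(g_i+s\hat b_i)$. By (E2) and $b_i\ge\alpha$,

$$
\max_i\tilde g_i-\gamma\le\bar g\le\max_i\tilde g_i,\qquad \bar g\ge g+\alpha s/2.
$$

It is convenient to work with

$$
\bar H=\tilde f-\theta f^*+\Lambda[\bar g]_+,
$$

which differs from $H$ by a constant. Lemma 5(a) gives $\tilde g_i(\bar x)\le0$ and $\bar H(\bar x)\le\theta\Delta$.

*First, $Z$ contains a better point.* Let $\tau=48\gamma/\alpha=0.048\Delta$ and

$$
u'=\tfrac\theta2\big(w+(1-\tau)x^*\big)\in\theta\mathbb B.
$$

Then $\|u'-\bar x\|\le1$. If $\mu>0$, strong convexity also gives $\|u'-\bar x\|\le\frac12(\sqrt{2\Delta/\mu}+\tau)\le\sqrt{\Delta/\mu}$. Thus $u'\in Z$.

Lemma 5(b) yields $\tilde g_i(u')\le-\theta\tau\alpha/2+18\gamma\le0$, and then

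$$
\bar H(u')\le\tfrac\theta2(\Delta+\tau)+18\gamma. \tag{10}
$$

*Second, low values of $H$ imply a margin.* For $x\in Z$, put $v=(\bar x+x)/(2\theta)\in\mathbb B$. Parts (a) and (c) of Lemma 5 give

$$
\begin{aligned}
2\theta g(v)&\le[\bar g(x)]_++21\gamma,\\
2\theta\big(f(v)-f^*\big)&\le\theta\Delta+\tilde f(x)-\theta f^*+20\gamma.
\end{aligned} \tag{11}
$$

The point $\alpha v/(\alpha+[g(v)]_+)$ is feasible, so $f(v)-f^*\ge-[g(v)]_+/\alpha$. Inserting this into (11),

$$
\bar H(x)\ge\Big(\Lambda-\frac1\alpha\Big)[\bar g(x)]_+-\Delta-\frac{41\gamma}\alpha\ge\frac\Lambda2[\bar g(x)]_+-2\Delta.
$$

In particular, $\Gamma\le3\Delta$. If $H(x)\le H(\bar x)+6\gamma$, then $\bar H(x)\le2\Delta$, and so

$$
[\bar g(x)]_+\le8\Delta/\Lambda=\alpha\gamma/4. \tag{12}
$$

This gives $g(x)\le-\alpha s/4=-6r$, which is (3).

*Finally, the stage makes progress.* Lemma 7 applies. Together with (10), it gives

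$$
\bar H(x^+)\le\tfrac23\bar H(\bar x)+\tfrac13\bar H(u')+2\gamma\le\tfrac56\theta\Delta+\tfrac16\theta\tau+8\gamma.
$$

It also gives $H(x^+)\le H(\bar x)+2\gamma$, so (12) holds at $x^+$. Use (11) with $x=x^+$ and $\theta\ge3/4$:

$$
g(v)\le15\gamma,\qquad f(v)-f^*\le\tfrac{11}{12}\Delta+\tfrac\tau{12}+19\gamma\le0.94\Delta.
$$

Multiplying $v$ by $1-15\gamma/\alpha$ makes it feasible and increases $f$ by at most $0.015\Delta$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The hard instance

The symbols in this appendix are independent of the algorithm's parameters. Set

$$
s=(1024\varepsilon)^{1/(1+\nu)},\qquad R=\frac{D_\varepsilon}4,\qquad
N=\Big\lfloor\Big(\frac R{4s}\Big)^{2/3}\Big\rfloor,\qquad\kappa=\frac{s\sqrt N}R.
$$

Then $c_1K_\varepsilon-1\le N\le K_\varepsilon$ for an absolute constant $c_1>0$. If $N\ge1$, then $s\le1/16$ and $\kappa N\le1/4$.

A point $x$ has a coordinate $x[0]$ and $N$ further groups of $M$ coordinates, where $M$ is chosen below. Draw $J_i$ uniformly from group $i$, independently for $i=1,\dots,N$. Define

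$$
\omega(x)=\tfrac14-x[0],\qquad
\ell_i(x)=s-\omega(x)+\kappa\big(x[J_i]-is\big),\qquad
P_i=\{\ell_1\le0,\dots,\ell_i\le0\},
$$

with $P_0=\mathbb R^d$. Let $\psi(t)=\int_0^t\min\{1,a^\nu\}\,da$, and set

$$
g^{(i)}(x)=\frac1{32}\Big[-\omega(x)+12\,\psi\big(\operatorname{dist}(x,\tfrac12\mathbb B)\big)+\psi\big(\operatorname{dist}(x,P_i)\big)\Big].
$$

The instance is

$$
g=g^{(N)},\qquad f(x)=\tfrac12\omega(x)+\mu\,\chi\big(x-\tfrac14e_0\big).
$$

Here $e_0$ is the unit vector of coordinate $0$, and $\chi(x)=\frac12\|x\|^2-\frac12\operatorname{dist}(x,2\mathbb B)^2$ is the Huber function.

*The assumptions hold.* For a closed convex set $P$, the function $\psi(\operatorname{dist}(\cdot,P))$ is convex and $1$-Lipschitz. Its (sub)gradient is $\Pi_{\mathbb B}(\|e\|^{\nu-1}e)$, where $e=x-\Pi_Px$; we take it to be zero when $e=0$. Both $\Pi_{\mathbb B}$ and $x\mapsto e$ are nonexpansive.

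The map $e\mapsto\|e\|^{\nu-1}e$ is $\nu$-Hölder with constant $4$. If $\|e-e'\|\ge\frac12\max\{\|e\|,\|e'\|\}$, this follows from the triangle inequality. Otherwise, its Jacobian has norm at most $\|e-e'\|^{\nu-1}$ along the segment $[e,e']$.

Thus each $g^{(i)}$ is convex, is $\frac{14}{32}$-Lipschitz, and satisfies (1). It equals $-2^{-7}$ at the origin. On the unit sphere it is at least $\frac1{32}(-\frac54+\frac{12}8)=2^{-7}$, so its feasible set lies in $\mathbb B$. The conditions on $f$ follow from $\nabla\chi=\Pi_{2\mathbb B}$ and $\mu\le1/4$.

We will repeatedly use

$$
g^{(i)}(x)\ge-\omega(x)/32. \tag{13}
$$

In particular, feasible points have $\omega\ge0$.

**Lemma 13.** *If $N\ge1$, every $\varepsilon$-solution satisfies $|x[J_N]|>s/4$.*

**Proof.** Consider the point with $x[0]=1/4$, $x[J_i]=-R/\sqrt N$ for all $i$, and all other coordinates zero. It lies in $P_N\cap\frac12\mathbb B$, so it is feasible. Hence $f^*\le\mu R^2/2\le\varepsilon$.

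Let $x$ be feasible with $|x[J_N]|\le s/4$. Then

$$
\ell_N(x)\ge s-\omega(x)-\kappa(N+1)s\ge s/2-\omega(x).
$$

So either $\omega(x)\ge s/4$, or $\operatorname{dist}(x,P_N)\ge s/8$. In the latter case, feasibility gives $\omega(x)\ge\psi(s/8)$. In both cases $\omega(x)\ge s^{1+\nu}/128=8\varepsilon$, and therefore $f(x)\ge4\varepsilon$. ∎

**Lemma 14.** *Let $1\le i\le N$ and $\omega(x)\ge0$. The functions $g$ and $g^{(i)}$ have the same value and gradient at $x$ if either*

- *(A) $\ell_j(x)\le0$ for all $j>i$, or*
- *(B) $|x[J_j]|\le s/4$ for all $j\ge i$.*

**Proof.** Let $p=\Pi_{P_i}x$. It suffices to show $p\in P_N$, since then $p=\Pi_{P_N}x$. Write $p=x-\sum_{k\le i}\lambda_k\nabla\ell_k$ with $\lambda_k\ge0$, and put $\lambda=\sum_k\lambda_k$. Distinct gradients $\nabla\ell_j,\nabla\ell_k$ have inner product $1$, so

$$
\ell_j(p)=\ell_j(x)-\lambda\qquad\text{for }j>i.
$$

This settles (A).

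Under (B), we have $\ell_i(x)\le s$ and $\ell_j(x)\le\ell_i(x)-\kappa s/2$ for $j>i$. The inequality $\ell_i(p)\le0$ gives $\lambda\ge\ell_i(x)/(1+\kappa^2)$. Hence $\ell_i(x)-\lambda\le\kappa^2s$, and $\ell_j(p)\le\kappa^2s-\kappa s/2\le0$. ∎

A point of $\mathbb B$ has at most $64/s^2$ coordinates larger than $s/8$ in absolute value. So if $x\in\mathbb B$ is independent of $J_i,\dots,J_N$, then

$$
\mathbb P\big(|x[J_j]|>s/8\text{ for some }j\ge i\big)\le\frac{64}{s^2M}. \tag{14}
$$

### C.2 Proof of Theorem 10

Suppose $K<N$. Simulate the method by answering its $k$-th center $c_k$ with $f$ and $g^{(k)}$. Treat its output as one more center, and stop if a point lies outside $\mathbb B$ or is infeasible for the function used to answer it.

In this simulation, $c_k$ is independent of $J_k,\dots,J_N$. Take $M>128N/s^2$. By (14), with probability greater than $1/2$, all centers in $\mathbb B$ satisfy

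$$
|c_k[J_j]|\le s/8\qquad\text{for all }j\ge k.
$$

On this event, the real and simulated runs agree, by induction on $k$. Indeed, for feasible $c_k$, condition (B) gives $g(c_k)=g^{(k)}(c_k)$. The two safety sets therefore coincide, and by (13) their radius is at most $\omega(c_k)/32$. There are two cases.

- If $\omega(c_k)\le2s$, the radius is at most $s/16$, and (B) holds on the whole set.
- If $\omega(c_k)>2s$, every $x$ in the set satisfies $\ell_j(x)\le s-\frac{30}{32}\omega(c_k)<0$ for $j>k$. So (A) holds.

The output has index at most $N$, so it is either infeasible or satisfies $|x[J_N]|\le s/8$. By Lemma 13, it is not an $\varepsilon$-solution. Hence the success probability is below $1/2$ for some fixed $J$. We conclude that $K\ge N$. ∎

### C.3 Proof of Theorem 11

Throughout, $G$ has independent standard Gaussian noise, and the other readings have no noise. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the chain rule for relative entropy.

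*The term $\varepsilon^{-2}$.* Compare the constraints $g^{(0)}$ and $g^{(0)}-\varepsilon/4$. Both satisfy the assumptions, and they have the same gradients. Under the first, every feasible point has $f\ge0$. Under the second, $(\frac14+8\varepsilon)e_0$ is feasible and has $f<-\varepsilon$, so every $\varepsilon$-solution has $f<0$.

The laws of the two runs, cut off after $\mathcal N$ queries, thus have total variation distance at least $3/4$. Their relative entropy is at most $\mathcal N\varepsilon^2/32$. Hence $\mathcal N\ge36/\varepsilon^2$.

If $N\le1$, then $K_\varepsilon=O(1)$ and we are done. Assume from now on that $N\ge2$. Put $n=\lfloor s^{-2}\rfloor$, and suppose for contradiction that $\mathcal N\le(N-1)n/2$. Allow each run at most $\mathcal N$ queries. Also stop it if it proposes a point outside $\{x\in\mathbb B:\omega(x)\ge0\}$, since such a point is infeasible.

*Levels.* Attach to the run a level $i$, initially $1$. A query $x$ submitted at level $i<N$ is *advancing* if

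$$
\omega(x)<s\quad\text{and}\quad|x[J_i]|>s/4.
$$

The level then increases by one. A query or output submitted at level $i$ is *lucky* if $|x[J_j]|>s/8$ for some $j>i$.

Consider a simulation that answers each query with $g^{(i')}$, where $i'$ is the updated level. A query that is not lucky receives the true answer:

- If it advances, (B) holds with index $i+1$.
- If it does not advance and $i<N$, then either (B) holds with index $i$, or $\omega(x)\ge s$ and (A) holds.
- If $i=N$, the two functions are equal.

While the simulation is at level $i$, it has not used $J_{i+1},\dots,J_N$. By (14), the probability of ever proposing a lucky point is at most $64(\mathcal N+1)/(s^2M)$. Choose $M$ so that this is at most $1/16$.

The real and simulated runs agree up to the first lucky point. So we can fix $J$ for which the real run proposes a lucky point with probability at most $1/16$.

*Each level is expensive.* For $i<N$, let $E_i$ be the event that the algorithm advances from level $i$ with one of its first $n$ queries at that level, and no point up to then is lucky. Define

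$$
g'_i(x)=g(x)+\tfrac12\min\Big\{\big[\,|x[J_i]|-\tfrac s8\,\big]_+,\ \tfrac s8\Big\}.
$$

Let the oracle of this alternative report noisy values of $g'_i$, together with the original $f,\nabla f,\nabla g$. It satisfies Assumption 1, because $g'_i$ is $1$-Lipschitz and $g'_i(0)=g(0)$.

By (13), a query that advances from level $i$ has $g'_i(x)>-s/32+s/16>0$. Value-safety therefore implies that $E_i$ has probability at most $\delta$ under the alternative.

Now compare the runs under $g$ and $g'_i$. Stop them just before answering the first query that is lucky, or advances from level $i$, or is the $n$-th at level $i$. The stopped run determines $E_i$.

All answered queries from lower levels have $|x[J_i]|\le s/8$, so their readings have the same law in both runs. Fewer than $n$ other queries are answered, and at each the means differ by at most $s/16$. The relative entropy is thus at most $n(s/16)^2/2\le1/512$. Consequently, under $g$,

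$$
\mathbb P(E_i)\le\delta+\tfrac1{32}\le\tfrac5{32}.
$$

*Conclusion.* Consider a run under $g$ that has only feasible queries, proposes no lucky point, and outputs an $\varepsilon$-solution within the budget. By Lemma 13, it reaches level $N$. Each level $i<N$ at which $E_i$ fails uses more than $n$ queries. So at least half of $E_1,\dots,E_{N-1}$ occur, which has probability at most $5/16$ by Markov's inequality.

The success probability is therefore at most $\frac5{16}+\frac1{16}+\delta\le\frac12$, a contradiction. Hence

$$
\mathcal N>(N-1)n/2=\Omega(K_\varepsilon s_\varepsilon^{-2}).\qquad∎
$$

### C.4 Proof of Corollary 12

When every constraint is reported, use Theorems 6 and 9–11 with $\nu=1$. For the lower bounds, repeat the single constraint and its readings $m$ times.

When only the maximum is reported, it is one constraint satisfying (1) with $\nu=0$. To apply the upper bound with $\nu=0$, replace $f$ outside $\mathbb B$ by the supremum of its tangents at points of $\mathbb B$. This extension is convex and $1$-Lipschitz, and the algorithm never queries outside $\mathbb B$.

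For the lower bounds, take the parameters of Appendix C.1 with $\nu=0$, and redefine

$$
g^{(i)}=\frac1{32}\Big[-\omega+12\,\psi_1\big(\operatorname{dist}(\cdot,\tfrac12\mathbb B)\big)+\max\{0,\ell_1,\dots,\ell_i\}\Big],
$$

where $\psi_1(t)=\int_0^t\min\{1,a\}\,da$. The oracle reports the gradient of the first maximizing term. Then $g=g^{(N)}$ is the maximum of $N+1\le m$ constraints that satisfy the assumptions with $\nu=1$. It is $\frac12$-Lipschitz and obeys (13).

Lemma 13 still holds. A feasible point with $|x[J_N]|\le s/4$ has $\omega\ge\ell_N\ge s/2-\omega$, and so $\omega\ge s/4$.

Lemma 14 also holds, because each $\ell_j$ with $j>i$ is dominated by $0$ in case (A) and by $\ell_i$ in case (B). The proofs of Theorems 10 and 11 now apply unchanged. ∎
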